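# Beyond Geodetic Graphs: Optimal Betweenness Reconstruction for Bounded Degree and Bounded Bypass Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

A betweenness oracle for a hidden graph reports whether a node lies on a shortest path between two other nodes. Abrahamsen, Bodwin, Rotenberg and Stöckel showed that $\tilde O(n\Delta^3)$ such queries reconstruct a connected graph of maximum degree $\Delta$, provided that all its shortest paths are unique. We ask how much of this uniqueness is needed.

A *tie* occurs when two shortest paths from $x$ enter a node $v$ through different neighbors. A graph has *bypass length* at most $\kappa$ if those two neighbors are always joined by a path of length at most $\kappa$ that stays closer to $x$ than $v$ is. For connected graphs, with bounds on the parameters given as input, we obtain:

1. Reconstruction in $O(n\Delta^2\log n+n\Delta^{\kappa+1})$ expected betweenness queries. For fixed $\Delta$ and $\kappa$ this is $O(n\log n)$, which is optimal.
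2. Reconstruction in $O(n\Delta^2M\log n)$ expected betweenness queries, when the shortest paths that take part in a tie span at most $M$ nodes after their last common node.
3. Deterministic reconstruction within the same bounds from distance queries.

Bypass length is bounded on geodetic graphs, weakly modular graphs, graphs of bounded chordality, treelength or hyperbolicity, and Cartesian products of these. If a bypass may go one step farther from $x$ while avoiding $v$, the problem becomes as hard as reconstructing arbitrary bounded-degree graphs.

**Keywords and phrases** graph reconstruction, betweenness oracle, geodetic graphs, query complexity

## 1 Introduction

### Background and Applications

In graph reconstruction, the nodes of a graph are visible and its edges must be inferred from an oracle. The problem models the discovery of network topologies and evolutionary trees, where measurements are the scarce resource. The best studied oracle returns the distance between two nodes. Abrahamsen, Bodwin, Rotenberg and Stöckel [1] introduced the weaker *betweenness* oracle, in which $\mathrm{bet}(a,c,z)$ is true iff $c$ lies on a shortest path from $a$ to $z$. Three distance queries simulate one betweenness query.

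For arbitrary connected graphs of bounded degree, the best published bounds that we know are $\tilde O(n^{3/2})$ betweenness queries [1] and $n^{4/3+o(1)}$ distance queries [5]. The latter improves on Kannan, Mathieu and Zhou [9]. Bounds of $\tilde O(n)$ are known for outerplanar graphs [9] and random regular graphs [11], and for two further families that concern us here.

The first family consists of tree-like graphs. For fixed degree, Bastide and Groenland [3] reconstruct graphs of bounded chordality with $O(n\log n)$ distance queries, and they prove that this many are needed even for trees. They also obtain $O(n\log^2n)$ for bounded treelength [4], which Kaudan and Nayyeri [10] recently improved to $O(n\log n)$. Less is known with betweenness queries. Trees can be learned with $O(n\log n)$ queries [13], and graphs with no induced cycle of length five or more with $\tilde O(n)$ queries [12].

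The second family consists of the *geodetic* graphs, in which shortest paths are unique. These can be learned with $\tilde O(n\Delta^3)$ betweenness queries [1]. They need not be tree-like, as a long odd cycle shows. However, the hypothesis is brittle: a single induced 4-cycle violates it. This leads to our question.

> *How much non-uniqueness of shortest paths can a near-linear betweenness algorithm tolerate?*

### Our New Parameters

Shortest paths fail to be unique exactly when there is a *tie*: nodes $x,v$ and two neighbors $p,q$ of $v$ that are both closer to $x$ than $v$ is. We measure ties in two ways.

A *bypass* for the tie is a path from $p$ to $q$ on which every node is closer to $x$ than $v$ is. The *bypass length* of a graph is the least $\kappa$ such that every tie has a bypass of length at most $\kappa$. Geodetic graphs have $\kappa=0$. Grids have $\kappa=2$, although they have exponentially many shortest paths. The parameter relaxes the quadrangle condition of metric graph theory [2], and it is a relative of Cannon's almost convexity [6]. It places no condition on an edge whose ends are equidistant from $x$, so long odd cycles are allowed.

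The *tie size* $M$ bounds the number of nodes spanned by the shortest paths from $x$ to $v$ after the last node that they all share before $v$. Geodetic graphs have $M=2$.

### Our Results

Our algorithms receive upper bounds on $\Delta$ and on $\kappa$ or $M$. They are always correct on connected graphs that obey these bounds, and they run in expected polynomial time. Let $\beta\le2\Delta^{\kappa+1}$ be the largest number of nodes in a ball of radius $\kappa+1$.

▶ **Theorem 1.** *A connected graph with maximum degree at most $\Delta$ and bypass length at most $\kappa$ can be reconstructed with $O(n\Delta^2\log n+n\beta)$ betweenness queries in expectation.*

For fixed $\Delta\ge2$ and $\kappa\ge0$ the bound is optimal, because there are $n!/2$ labeled paths and each answer is one bit. It gives the following.

▶ **Corollary 2.** *For fixed maximum degree, $O(n\log n)$ expected betweenness queries suffice for connected graphs of each of these kinds:*

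- *geodetic graphs;*
- *graphs whose chordality, treelength or hyperbolicity is at most a fixed constant;*
- *weakly modular graphs, which include median, bridged and Helly graphs;*
- *Cartesian products of the above.*

For fixed parameters, this recovers the query bounds for the tree-like graphs of [3, 4, 10] with a weaker oracle, at the price of randomization. For geodetic graphs, Theorem 1 improves $\tilde O(n\Delta^3)$ to $O(n\Delta^2\log n)$. For hyperbolic and for weakly modular graphs, we know of no earlier near-linear bound with either oracle.

The term $\beta$ can be exponential in $\kappa$. When ties involve few nodes, a linear dependence is possible.

▶ **Theorem 3.** *A connected graph with maximum degree at most $\Delta$ and tie size at most $M$ can be reconstructed with $O(n\Delta^2M\log n)$ betweenness queries in expectation.*

In particular, $\tilde O(n)$ queries suffice for bounded-degree graphs of polylogarithmic diameter with polylogarithmically many shortest paths between any two nodes.

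Randomness is used only to find the distances from one root, so we also get:

▶ **Theorem 4.** *Under the hypotheses of Theorem 1 or Theorem 3, the corresponding bound is achieved by a deterministic algorithm that uses distance queries.*

For fixed $\Delta\ge3$ and fixed $\kappa$ or $M$, this is optimal by the lower bound for trees [3]. We do not improve the bounds for unrestricted graphs. Claim 11 shows that weakening the definition of a bypass by one step already gives the unrestricted problem.

We build on three earlier ideas. Learning a graph layer by layer, and finding further parents of a node near its first parent, come from [3]. Splitting nodes and the binary search for an edge inside a layer come from [1]. The sampling in Section 4 is median elimination [8].

The new difficulty is a circularity. Once ties exist, a binary search can no longer find all the edges inside a layer. We would like to find the remaining ones by walking along bypasses, but a bypass may itself use undiscovered edges of that layer. We resolve this with Lemma 16: in every graph, a layer can be ordered so that each prefix is the union of $O(\Delta\log n)$ descendant sets. In this order, every bypass is known before it is needed.

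## 2 Terminology

The hidden graph $G=(V,E)$ is connected, undirected and unweighted. It has $n$ nodes, $m$ edges and maximum degree at most $\Delta$, where $\Delta\ge2$. We write
$$B(x,h)=\{u:\mathrm{dist}(x,u)\le h\},\qquad I(x,v)=\{u:\mathrm{bet}(x,u,v)\}.$$

▶ **Definition 5** (Layers). Fix a root $r$. Let $\ell(v)=\mathrm{dist}(r,v)$ and $L_i=\{v:\ell(v)=i\}$. If $p\in L_{i-1}$ is adjacent to $v\in L_i$, then $p$ is a *parent* of $v$ and $v$ is a *child* of $p$. These edges form the *shortest path graph*. Every other edge lies within one layer and is called *flat*.

▶ **Definition 6** (Descendants and Slack). The *slack* of $s$ for $v$ is
$$\sigma(s,v)=\ell(s)+\mathrm{dist}(s,v)-\ell(v)\ \ge 0.$$
If it is zero, that is, if $\mathrm{bet}(r,s,v)$ holds, then $v$ is a *descendant* of $s$ and $s$ is an *ancestor* of $v$. The set of descendants of $s$, including $s$, is $\mathcal D(s)$. We put $\mathcal D_j(s)=\mathcal D(s)\cap L_j$.

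Descendants are exactly the nodes reachable by steps from parent to child. So $\mathcal D_j(s)$ can be computed without queries once the shortest path graph is known up to layer $j$.

▶ **Definition 7** (Ties and Bypasses). A *tie* $(x,v;p,q)$ consists of nodes $x,v$ and distinct neighbors $p,q$ of $v$ in $B(x,\mathrm{dist}(x,v)-1)$. A *bypass* for it is a path from $p$ to $q$ inside that ball. The *bypass length* $\kappa(G)$ is the least $\kappa\ge0$ such that every tie has a bypass of length at most $\kappa$.

▶ **Definition 8** (Tie Size). For $x\ne v$, consider the nodes other than $v$ that lie on every shortest path from $x$ to $v$. Let $y(x,v)$ be the one closest to $v$. The *tie size* of $G$ is the maximum of $|I(y(x,v),v)|$ over all $x\ne v$.

If $G$ has diameter $D$ and at most $k$ shortest paths between any two nodes, then its tie size is at most $k(D+1)$.

## 3 Graphs with Short Bypasses

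We first check that Corollary 2 follows from Theorem 1. Geodetic graphs have no ties, so they have $\kappa=0$.

Call $G$ *$\lambda$-lean* if, for all $x,v$, any two nodes of $I(x,v)$ that are equidistant from $x$ are at distance at most $\lambda$. Call $G$ *$\delta$-hyperbolic* if, for any four nodes $a,b,c,d$, the two largest of the sums
$$\mathrm{dist}(a,b)+\mathrm{dist}(c,d),\quad \mathrm{dist}(a,c)+\mathrm{dist}(b,d),\quad \mathrm{dist}(a,d)+\mathrm{dist}(b,c)$$
differ by at most $2\delta$.

▶ **Claim 9.** *A $\lambda$-lean graph has bypass length at most $2\lambda$. A $\delta$-hyperbolic graph is $2\delta$-lean.*

**Proof.** Consider a tie $(x,v;p,q)$, and let $h=\mathrm{dist}(x,p)$ and $j=\lfloor\lambda/2\rfloor$. If $h\le j$, then shortest paths from $p$ and $q$ to $x$ contain a bypass of length at most $2j$.

Otherwise, walk $j$ steps toward $x$ from $p$ and from $q$, reaching $p'$ and $q'$. Both lie in $I(x,v)$ at distance $h-j$ from $x$, so $\mathrm{dist}(p',q')\le\lambda$. Every node on a shortest path between them is within distance $j$ of $p'$ or $q'$, and hence lies in $B(x,h)$. Together with the two walks, this gives a bypass of length at most $2j+\lambda\le2\lambda$.

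For the second statement, let $a,b\in I(x,v)$ be equidistant from $x$. For the nodes $x,v,a,b$, two of the sums equal $\mathrm{dist}(x,v)$ and the third is $\mathrm{dist}(x,v)+\mathrm{dist}(a,b)$. Thus $\mathrm{dist}(a,b)\le2\delta$. ◀

Graphs of treelength $\tau$ are $\tau$-hyperbolic [7], and graphs with no induced cycle longer than $k$ have treelength at most $k$ (see [3, Lemma 3.3]). So Claim 9 covers these classes too.

Weakly modular graphs satisfy the quadrangle condition by definition [2]. It says that in every tie $(x,v;p,q)$ with $p,q$ non-adjacent, $p$ and $q$ have a common neighbor closer to $x$ than they are. Hence these graphs have $\kappa\le2$.

▶ **Claim 10.** *The Cartesian product of $G_1$ and $G_2$ has bypass length at most $\max\{2,\kappa(G_1),\kappa(G_2)\}$.*

**Proof.** Distances in the product are sums of distances in the factors. Consider a tie at $v=(v_1,v_2)$. If $p$ and $q$ differ from $v$ in the same coordinate, use a bypass in that factor and keep the other coordinate fixed. Otherwise, say $p=(p_1,v_2)$ and $q=(v_1,q_2)$. Their common neighbor $(p_1,q_2)$ is at distance $\mathrm{dist}(x,v)-2$ from $x$. ◀

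The radius of the ball in Definition 7 is critical. Call a path from $p$ to $q$ a *weak bypass* if it avoids $v$ and stays in $B(x,\mathrm{dist}(x,v))$.

▶ **Claim 11.** *Suppose that $Q$ queries reconstruct every connected graph with $2n$ nodes and maximum degree at most $2\Delta+1$ in which every tie has a weak bypass of length two. Then $Q$ queries reconstruct every connected graph with $n$ nodes and maximum degree at most $\Delta$. This holds for either oracle.*

**Proof.** Form $G'$ by replacing each node of $G$ with two adjacent twins, and each edge with all four edges between the corresponding pairs. Copies of distinct nodes are at the same distance as the originals.

In a tie $(x,v;p,q)$ of $G'$ we have $\mathrm{dist}(x,v)\ge2$. So the twin $v'$ of $v$ is as far from $x$ as $v$ is, and $p,v',q$ is a weak bypass.

A query to $G'$ that involves two copies of the same node can be answered without the oracle. Any other query has the same answer as its projection to $G$. Thus we can reconstruct $G'$, and hence $G$, with $Q$ queries to $G$. ◀

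## 4 Finding the Layers

The results of this section and the next hold in every connected graph. We first sharpen [1, Lemma 16], whose bound is $\tilde O(n\Delta^2)$, to a single logarithm.

▶ **Lemma 12.** *There is a randomized algorithm that always computes $\ell(v)$ correctly for all $v$, using $O(n\Delta^2\log n)$ betweenness queries in expectation.*

We need a relative-error form of median elimination [8].

▶ **Claim 13.** *Suppose that one of $N$ coins has bias at least $\mu$. With $O(N/\mu)$ flips we can select a coin that, with probability at least $1/2$, has bias at least $\mu/2$.*

**Proof.** Let $\varepsilon_j=\frac18(\frac34)^{j-1}$, $\mu_0=\mu$ and $\mu_j=\mu_{j-1}-\varepsilon_j\mu$. Then $\mu_j\ge\mu/2$ for all $j$. In round $j$, flip each remaining coin $t_j=\lceil36j/(\varepsilon_j^2\mu)\rceil$ times. Keep the half with the most heads, rounding up. Stop when one coin remains. The number of flips is
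$$O\Big(\frac N\mu\sum_j j\,2^{-j}(16/9)^j\Big)=O(N/\mu).$$

Suppose that some coin $c$ in round $j$ has bias at least $\mu_{j-1}$, and let $\theta=(\mu_{j-1}+\mu_j)/2$. Call a coin *misleading* if its bias is below $\mu_j$ and its frequency of heads is at least $\theta$. By Chernoff bounds, a given coin is misleading with probability at most
$$\delta_j:=\exp(-t_j\varepsilon_j^2\mu/12)\le2^{-j}/6.$$
Likewise, $c$ has frequency at most $\theta$ with probability at most $\delta_j$. By Markov's inequality, at least half of the coins are misleading with probability at most $2\delta_j$.

Suppose that neither event occurs. If $c$ is dropped, then all kept coins have frequency above $\theta$, and one of them is not misleading. So in any case a coin of bias at least $\mu_j$ is kept. The total failure probability is at most $\sum_j3\delta_j\le1/2$. ◀

**Proof of Lemma 12.** As in [1], a set $X$ is *starshaped* with center $x\in X$ if it contains every shortest path from $x$ to each of its nodes. We compute the distances from $x$ to $X$ recursively, starting with $X=V$ and $x=r$. For $s\in X$, let $X_s=\{v\in X:\mathrm{bet}(x,s,v)\}$ and $\pi_s=|X_s|/|X|$.

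If $|X|\le32\Delta$, query $\mathrm{bet}(x,u,v)$ for all $u,v\in X$. The answers define a partial order, and $\mathrm{dist}(x,v)$ is the number of steps in a longest chain from $x$ to $v$. This costs $O(\Delta|X|)$ queries.

Now suppose that $|X|>32\Delta$. For any $a\in X$, the set $X_a\setminus\{a\}$ is the union of the sets $X_c$ over the at most $\Delta$ neighbors $c\in X_a$ of $a$. Start at $x$, and repeatedly move to such a neighbor with the largest set, until the set has size at most $|X|/2$. Its size is then at least $(|X|/2-1)/\Delta\ge|X|/(4\Delta)$. So some $s$ has $\pi_s(1-\pi_s)\ge1/(8\Delta)$.

Two queries simulate a coin of bias $\pi_s(1-\pi_s)$: draw independent uniform $u,u'\in X$, and test whether $u\in X_s$ and $u'\notin X_s$. Apply Claim 13 to these coins, and compute $X_s$ for the selected node with $|X|$ queries. Repeat until $\pi_s(1-\pi_s)\ge1/(16\Delta)$. The expected cost is $O(\Delta|X|)$.

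The set $X_s$ is starshaped with center $s$, because a shortest path from $s$ to a node of $X_s$ extends to a shortest path from $x$. The set $X'=(X\setminus X_s)\cup\{s\}$ is starshaped with center $x$, because a shortest path from $x$ that enters $X_s\setminus\{s\}$ also ends there. Recurse on both sets, and use $\mathrm{dist}(x,v)=\mathrm{dist}(x,s)+\mathrm{dist}(s,v)$ for $v\in X_s$.

Both sets have at least two and at most $(1-\frac1{32\Delta})|X|$ nodes, so the recursion has depth $O(\Delta\log n)$. Since $(|X_s|-1)+(|X'|-1)=|X|-1$, the sets at any one depth have total size at most $2n$. The bound follows. ◀

## 5 Searching and Ordering a Layer

Throughout this section, the shortest path graph is known up to layer $j$.

▶ **Claim 14.** *Let $Z\subseteq\mathcal D_j(a)$ with $|Z|\ge2$. Without queries, we can find $c\in\mathcal D(a)$ with $\ell(c)\le j$ and*
$$\frac{|Z|}{2\Delta}\le|Z\cap\mathcal D_j(c)|\le\frac{|Z|}2 .$$

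**Proof.** Start at $a$. While the current node has more than $|Z|/2$ descendants in $Z$, it lies in a layer before $j$, and we move to its child with the most descendants in $Z$. Each move divides the count by at most $\Delta$. ◀

We say that such a node $c$ *splits* $Z$. Both $Z\cap\mathcal D_j(c)$ and $Z\setminus\mathcal D_j(c)$ are nonempty and have size at most $(1-\frac1{2\Delta})|Z|$.

▶ **Lemma 15.** *Let $U\subseteq\mathcal D_j(s)$ be unknown and nonempty. Suppose that, for each $c\in\mathcal D(s)$ with $\ell(c)\le j$, one query decides whether $\mathcal D_j(c)$ meets $U$. Then $O(\Delta\log n)$ queries find a node of $U$.*

**Proof.** Maintain a node $a\in\mathcal D(s)$ and a set $Z$ with
$$\emptyset\ne U\cap\mathcal D_j(a)\subseteq Z\subseteq\mathcal D_j(a).$$
Initially $a=s$ and $Z=\mathcal D_j(s)$. While $|Z|\ge2$, query a node $c\in\mathcal D(a)$ that splits $Z$. If $\mathcal D_j(c)$ meets $U$, replace $(a,Z)$ by $(c,Z\cap\mathcal D_j(c))$. Otherwise, remove $\mathcal D_j(c)$ from $Z$. The invariant is preserved, since $\mathcal D_j(c)\subseteq\mathcal D_j(a)$. After $O(\Delta\log n)$ steps, $Z$ consists of one node, which lies in $U$. ◀

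The next lemma is the key to the reconstruction. Descendant sets can overlap in complicated ways, and we need a union of whole descendant sets that contains no node from later in the order.

▶ **Lemma 16.** *Without queries, we can compute a linear order $\prec$ on $L_j$ and, for each $v\in L_j$, a set $S(v)$ of $O(\Delta\log n)$ nodes in layers at most $j$, such that*
$$\{u\in L_j:u\prec v\}=\bigcup_{s\in S(v)}\mathcal D_j(s).$$

**Proof.** We output the nodes of $L_j$ by a recursive procedure $\mathrm{Order}(a,S)$. On entry, the set of nodes already output will be $P=\bigcup_{s\in S}\mathcal D_j(s)$, and $Z=\mathcal D_j(a)\setminus P$ will be nonempty. The call outputs exactly $Z$. We begin with $\mathrm{Order}(r,\emptyset)$.

If $Z=\{v\}$, output $v$ and set $S(v)=S$. Otherwise, choose $c\in\mathcal D(a)$ that splits $Z$. Call $\mathrm{Order}(c,S)$ and then $\mathrm{Order}(a,S\cup\{c\})$.

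Because $\mathcal D_j(c)\subseteq\mathcal D_j(a)$, the first call is responsible for $\mathcal D_j(c)\setminus P=Z\cap\mathcal D_j(c)$. When it returns, the set of nodes already output is $P\cup\mathcal D_j(c)$. This is what the second call requires, and that call outputs $Z\setminus\mathcal D_j(c)$. So the entry condition always holds. Let $\prec$ be the order of output. Finally, $|S(v)|$ is at most the recursion depth, which is $O(\Delta\log n)$. ◀

We also need an extension of the adjacency test in [1, Claim 11].

▶ **Claim 17.** *Let $v\in L_j$, and let $s$ satisfy $\ell(s)\le j$ and $v\notin\mathcal D(s)$. Two betweenness queries decide whether $\sigma(s,v)=1$.*

**Proof.** Take a shortest path from $r$ to $s$. Let $a$ be its last node that is an ancestor of $v$, and let $b$ be the next node. Both are found without queries.

Since $b$ is not an ancestor of $v$, we have $\sigma(b,v)\ge1$. Since $b$ is a child of $a$, we have $\sigma(b,v)\le2$, with equality iff $\mathrm{bet}(b,a,v)$ holds. Moreover,
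$$\sigma(s,v)-\sigma(b,v)=\mathrm{dist}(b,s)+\mathrm{dist}(s,v)-\mathrm{dist}(b,v)\ge0,$$
with equality iff $\mathrm{bet}(b,s,v)$ holds. So $\sigma(s,v)=1$ iff $\mathrm{bet}(b,a,v)$ is false and $\mathrm{bet}(b,s,v)$ is true. ◀

## 6 Reconstruction up to Ties

We now reduce the reconstruction of an arbitrary connected graph to a problem about ties.

▶ **Definition 18** (Tie Problem). The input consists of nodes $s,v$, the number $h=\mathrm{dist}(s,v)-1\ge0$, the induced subgraph $G[B(s,h)]$, and one neighbor $p$ of $v$ in $B(s,h)$. The task is to find all neighbors of $v$ in $B(s,h)$.

▶ **Lemma 19.** *Given the layers, a deterministic algorithm learns $G$ using $O(m\Delta\log n)$ betweenness queries and $O(n\Delta\log n)$ calls to the tie problem.*

**Proof.** We process the layers in order. Suppose that $G[L_0\cup\dots\cup L_{i-1}]$ is known.

*Parents.* Let $v\in L_i$, and let $U$ be its set of parents. For $\ell(c)\le i-1$, the query $\mathrm{bet}(r,c,v)$ is true iff $\mathcal D_{i-1}(c)$ meets $U$. So Lemma 15 finds one parent $p$. The graph $G[B(r,i-1)]$ is known, and one call to the tie problem for $r,v,p$ finds all parents of $v$. After doing this for every $v\in L_i$, we know the shortest path graph up to layer $i$.

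*Flat edges.* Apply Lemma 16 to $L_i$, and process its nodes in the order $\prec$. When we reach $v$, all edges among its predecessors are known, and we must find the neighbors of $v$ among them. By Lemma 16, it suffices to find the neighbors of $v$ in $\mathcal D_i(s)$ for each $s\in S(v)$.

Fix $s\in S(v)$ and let $h=i-\ell(s)$. All nodes of $\mathcal D_i(s)$ precede $v$. In particular $v\notin\mathcal D(s)$, so $\mathrm{dist}(s,v)\ge h+1$. Use Claim 17 to test whether equality holds. If it does not, then $v$ has no neighbor in $\mathcal D_i(s)$, and we are done with $s$. So assume that $\mathrm{dist}(s,v)=h+1$.

Every node of $B(s,h)$ lies in a layer at most $i$, and those in layer $i$ are exactly the nodes of $\mathcal D_i(s)$. Therefore
$$B(s,h)\subseteq L_0\cup\dots\cup L_{i-1}\cup\{u\in L_i:u\prec v\}.$$
All edges among the nodes on the right are known. A breadth-first search from $s$ along these edges therefore yields $G[B(s,h)]$.

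It remains to supply one neighbor $p$ of $v$ in $B(s,h)$. If we already know one, we use it. Otherwise, let $U$ be the set of neighbors of $v$ in $B(s,h)$. It is nonempty because $\mathrm{dist}(s,v)=h+1$. It contains no parent of $v$, because all parents are known. Hence $U\subseteq\mathcal D_i(s)$. We claim that, for $c\in\mathcal D(s)$ with $\ell(c)\le i$,
$$\mathrm{bet}(s,c,v)\iff\mathcal D_i(c)\cap U\ne\emptyset .$$

Suppose that $u\in\mathcal D_i(c)\cap U$. Then the path from $s$ down through $c$ to $u$, followed by the edge $(u,v)$, has length $h+1$. So $\mathrm{bet}(s,c,v)$ holds.

Conversely, suppose that $c$ lies on a shortest path from $s$ to $v$. Note that $c\ne v$. The node $u$ just before $v$ on this path lies in $U$, and hence in $L_i$. So the first $h$ steps of the path all go from parent to child, and $u\in\mathcal D_i(c)$.

By this equivalence, Lemma 15 finds a node $p\in U$, and the edge $(p,v)$ was not known before. In either case, one call to the tie problem for $s,v,p$ now finds all neighbors of $v$ in $B(s,h)$, including those in $\mathcal D_i(s)$.

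*Cost.* Each node $v$ causes at most $1+|S(v)|=O(\Delta\log n)$ calls to the tie problem and $|S(v)|$ uses of Claim 17. Each use of Lemma 15 costs $O(\Delta\log n)$ queries and discovers a new edge. Since $m\ge n-1$, the total is $O(m\Delta\log n)$ queries. ◀

## 7 Reconstruction of Graphs with Short Bypasses or Small Ties

What remains is to solve the tie problem under each of our two hypotheses.

▶ **Lemma 20.** *If $G$ has bypass length at most $\kappa$, then all calls to the tie problem that share the same node $v$ can be answered with at most $\beta$ betweenness queries in total.*

**Proof.** Consider a call for $s,v,p$. Let $C$ be the set of nodes that are at distance exactly $h$ from $s$ and within distance $\kappa$ of $p$ in the known graph $G[B(s,h)]$. If $q\ne p$ is a neighbor of $v$ in $B(s,h)$, then $(s,v;p,q)$ is a tie, and so $q\in C$.

For $q\in C$, the query $\mathrm{bet}(s,q,v)$ is true iff $q$ is adjacent to $v$. We make this query unless an earlier call has already settled whether $q$ and $v$ are adjacent. Every node of $C$ lies in $B(v,\kappa+1)$, so all calls for $v$ together make at most $\beta$ queries. ◀

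▶ **Lemma 21.** *If $G$ has tie size at most $M$, then the tie problem can be solved with at most $\Delta M$ betweenness queries.*

**Proof.** Let $p=y_1,y_2,\dots,y_{h+1}=s$ be a shortest path in $G[B(s,h)]$. To *expand* a node $a$, query $\mathrm{bet}(a,c,v)$ for each neighbor $c$ of $a$ in $B(s,h)$, and mark $c$ if the answer is yes. In round $j=1,\dots,h+1$, mark $y_j$ and then expand marked nodes until each has been expanded once. Halt early if $M$ nodes have been expanded. Output the marked nodes at distance $h$ from $s$. This uses at most $\Delta M$ queries.

Every marked node lies in $I(s,v)$, so every output node is a neighbor of $v$.

For the converse, let $y=y(s,v)$. It lies on every shortest path from $s$ to $v$, so $y=y_j$ for some $j$. The nodes marked in the first $j$ rounds lie in $I(y,v)\setminus\{v\}$, which has fewer than $M$ nodes. Hence round $j$ is completed.

Let $q$ be any neighbor of $v$ in $B(s,h)$. A shortest path from $s$ to $v$ through $q$ contains $y$, and its part from $y$ to $q$ lies in $B(s,h)$. Expanding a node of this part marks the next one. So $q$ is marked by the end of round $j$. ◀

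We can now return to the main theorems.

**Proof of Theorems 1 and 3.** Compute the layers by Lemma 12, and apply Lemma 19. As $m\le n\Delta/2$, this takes $O(n\Delta^2\log n)$ expected queries outside the tie problem. Under the hypothesis of Theorem 1, Lemma 20 answers all calls with $n\beta$ further queries. Under the hypothesis of Theorem 3, Lemma 21 answers them with $O(n\Delta^2M\log n)$ further queries. ◀

**Proof of Theorem 4.** The layers are given by $n-1$ distance queries from $r$. Lemmas 19, 20 and 21 are deterministic, and each of their betweenness queries can be replaced by three distance queries. ◀

▶ **Remark.** The procedures of Lemmas 20 and 21 never report a false edge, whether or not their hypotheses hold. We may therefore run both and take the union of their answers. This reconstructs, with $O(n\Delta^2M\log n+n\beta)$ expected betweenness queries, every connected graph of maximum degree at most $\Delta$ in which each pair $x\ne v$ satisfies at least one of two conditions: every tie $(x,v;p,q)$ has a bypass of length at most $\kappa$, or $|I(y(x,v),v)|\le M$.
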